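# The Log-Sobolev Inequality for the Knapsack Markov Chain: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathieu proved a log-Sobolev inequality of the optimal order $N$ for the random walk on a knapsack set in $\{0,1\}^N$ that contains every point with at most $\varepsilon N$ ones, where $\varepsilon>1/2$. We deduce this theorem from the inequality for the full cube by extending functions and counting pairs of points in two ways. The proof covers all decreasing sets containing these points, and gives an explicit constant.

KEYWORDS: knapsack problem, log-Sobolev inequalities, decreasing sets, extension of functions

AMS SUBJECT CLASSIFICATION: 60J10

## 1. Introduction

The log-Sobolev inequality for the random walk on a discrete cube comes from the product structure of the cube, and a constraint destroys that structure. Mathieu [10] showed that the inequality nevertheless survives if the constraint acts only well above the middle level. We prove his theorem by showing that a function on the constrained set extends to the whole cube with comparable Dirichlet energy.

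Write $\mathcal S=\{0,1\}^N$, and call $|x|=\sum_i x_i$ the *level* of $x\in\mathcal S$. A set $\Delta\subset\mathcal S$ is *decreasing* if changing a 1 into a 0 never leads out of it. The main examples are the knapsack sets
$$\Delta=\Big\{x\in\mathcal S:\ \sum_{i=1}^N a_ix_i\le 1\Big\},\qquad a_1,\dots,a_N>0 .$$
Let $T^ix$ be the point $x$ with its $i$th coordinate flipped. The walk on a nonempty decreasing set $\Delta$ has generator
$$\mathcal Lf(x)=\frac1N\sum_{i=1}^N\mathbf 1\{T^ix\in\Delta\}\big(f(T^ix)-f(x)\big),$$
and is reversible for the uniform probability $\eta$ on $\Delta$. With $\Delta_\varepsilon=\{x\in\mathcal S:|x|\le\varepsilon N\}$, the hypothesis of [10] is:

(A) $\Delta_\varepsilon\subset\Delta$, where $1/2<\varepsilon\le1$.

Morris and Sinclair [11] proved polynomial mixing for all knapsack sets. Saloff-Coste [13, Theorem 4.1.2] obtained a log-Sobolev inequality of order $N$ by comparison when $\varepsilon=1-1/\sqrt N$. Under (A), Löwe and Meise [9] found the spectral gap up to a logarithmic factor. Mathieu's proof of the log-Sobolev inequality under (A) has three stages. Hitting time estimates and couplings first give a defective inequality. A generalized Poincaré inequality, which uses the spectral gap of the Bernoulli–Laplace model, then gives the spectral gap of $\mathcal L$. Finally, the gap is used to remove the defect.

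For decreasing sets of density bounded below, a spectral gap of order $1/N$ is now known by Fei and Ferreira Pinto [6], with a second proof by Chang, Sun and Yu [2]. This can replace Mathieu's second stage. Chen [3] has proved the $O(N\log N)$ mixing bound that Ding and Mossel [5] conjectured for such sets. However, density alone does not give the log-Sobolev inequality: Oliveira Santos, Tripathi and Youssef [12, Proposition 5.1] exhibit dense examples where its constant has order $N^2$.

The paper [12] is also the closest to ours in method. The extension we use, and the computation in Lemma 2.1, appear in the proof of their Lemma 4.1, written for increasing sets. There the energy of a new level is finally bounded by a multiple of all the energy already present, so the losses multiply from level to level [12, Theorem 4.2]. This suffices for sets lying between two nearby Hamming balls. Under (A) alone, with $\varepsilon<1$ fixed, it gives a factor exponential in $N$. What we add is the observation that a new level need only be charged to the preceding one, with a coefficient that is at most $1/(2\varepsilon)<1$ above level $\varepsilon N$. The whole cube can then be filled in at bounded cost. Comparison by extension is itself an established technique; see Smith [14] for a general treatment.

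### Statement of the main result

**Theorem 1.1 (log-Sobolev inequality).** *Let $N\ge1$, and let $\Delta$ be a knapsack set, or any decreasing subset of $\mathcal S$, satisfying* (A). *Then every $f:\Delta\to\mathbf R$ satisfies*
$$\eta(f^2\log f^2)-\eta(f^2)\log\eta(f^2)\le C_\varepsilon N\,\eta(-\mathcal Lf\cdot f),\qquad C_\varepsilon=3+\frac1{\varepsilon-1/2}.\tag{1.1}$$

This is Theorem 1.1 of [10], including the extension to decreasing sets noted there, with the constant made explicit. The general theory in [4] gives the usual consequences:

(i) *Spectral gap*: the gap of $-\mathcal L$ is at least $2/(C_\varepsilon N)$.

(ii) *Hypercontractivity*: for $q>2$ and $t\ge\frac14C_\varepsilon N\log(q-1)$, the operator $e^{t\mathcal L}$ is a contraction from $L_2(\eta)$ to $L_q(\eta)$.

(iii) *Mixing time*: the $L_2$ mixing time is $O(C_\varepsilon N\log N)$.

The only outside result used to prove the theorem is the classical inequality for the unconstrained cube, stated in (3.1), which [10] also uses. A final remark, not needed for the proof, shows that the order of $C_\varepsilon$ as $\varepsilon\downarrow1/2$ is optimal among decreasing sets.

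## 2. Energy estimates

For a function $g$ on $A\subset\mathcal S$, let $\mathcal E_A(g)$ be the sum of $(g(x)-g(y))^2$ over the edges $\{x,y\}$ of the cube with both ends in $A$, each counted once. Thus
$$\mathcal E_\Delta(f)=(\sharp\Delta)\,N\,\eta(-\mathcal Lf\cdot f).\tag{2.1}$$
Let $D(x)$ be the set of the $|x|$ neighbours of $x$ one level down, and $U(x)$ the set of its $N-|x|$ neighbours one level up.

Fix $f:\Delta\to\mathbf R$. Define $F:\mathcal S\to\mathbf R$ by induction on the level:
$$F(x)=f(x)\quad\text{if }x\in\Delta,\qquad F(x)=\frac1{|x|}\sum_{y\in D(x)}F(y)\quad\text{if }x\notin\Delta .\tag{2.2}$$
This makes sense because $0\in\Delta$. We assign the energy of each edge to its upper end by setting
$$e(x)=\sum_{y\in D(x)}\big(F(x)-F(y)\big)^2 .$$

**Lemma 2.1.** *For $0\le k\le N-1$,*
$$\sum_{x\notin\Delta,\ |x|=k+1}e(x)\ \le\ r_k\sum_{|y|=k}e(y),\qquad\text{where}\quad r_k=\frac{N-k+1}{k+1}.\tag{2.3}$$

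*Proof.* For $A\subset\mathcal S$, let $V(A)$ be the sum of $(F(y)-F(y'))^2$ over all unordered pairs $\{y,y'\}\subset A$. Expanding the squares shows that, for every real $c$,
$$V(A)=(\sharp A)\sum_{y\in A}\big(F(y)-c\big)^2-\Big(\sum_{y\in A}\big(F(y)-c\big)\Big)^2.\tag{2.4}$$

If two distinct points of level $k$ have a common neighbour, they differ in exactly two coordinates. They then have exactly one common neighbour at level $k+1$ and exactly one at level $k-1$, namely their coordinatewise maximum and minimum. Hence
$$\sum_{|x|=k+1}V\big(D(x)\big)=\sum_{|z|=k-1}V\big(U(z)\big),\tag{2.5}$$
both sides being zero when $k=0$.

On the left of (2.5), keep only the points $x\notin\Delta$, and use (2.4) with $c=F(x)$. The last square vanishes by (2.2), so $V(D(x))=(k+1)e(x)$.

On the right, (2.4) with $c=F(z)$ gives
$$V\big(U(z)\big)\le(N-k+1)\sum_{y\in U(z)}\big(F(y)-F(z)\big)^2 .$$
These bounds sum over $z$ to $(N-k+1)\sum_{|y|=k}e(y)$. □

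**Lemma 2.2.** *The extension satisfies $\mathcal E_{\mathcal S}(F)\le C_\varepsilon\,\mathcal E_\Delta(f)$.*

*Proof.* Put $I=\sum_{x\in\Delta}e(x)$ and $J=\sum_{x\notin\Delta}e(x)$. Then $\mathcal E_{\mathcal S}(F)=I+J$. Since $\Delta$ is decreasing, an edge lies in $\Delta$ exactly when its upper end does, so $I=\mathcal E_\Delta(f)$.

We need two bounds on $r_k$. If $k+1>\varepsilon N$, then $N\le2k+1$, so $r_k\le2$. If $k>\varepsilon N$, then
$$r_k=\frac N{2k}-\frac{(k-1)(2k-N)}{2k(k+1)}\le\frac N{2k}\le\frac1{2\varepsilon}.$$

By (A), every point outside $\Delta$ has level greater than $\varepsilon N$. Summing (2.3) over the $k$ with $k+1>\varepsilon N$, and using the first bound for $y\in\Delta$ and the second for $y\notin\Delta$, we get
$$J\ \le\sum_{y:\ |y|+1>\varepsilon N}r_{|y|}\,e(y)\ \le\ 2I+\frac{J}{2\varepsilon}.$$
Therefore $J\le\frac{4\varepsilon}{2\varepsilon-1}I$, which is the same as $I+J\le C_\varepsilon I$. □

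## 3. Comparison and log-Sobolev inequality

For a function $g$ on $A\subset\mathcal S$, not identically zero, set
$$H_A(g)=\sum_{x\in A}g(x)^2\log\frac{g(x)^2}{m},\qquad\text{where}\quad m=\frac1{\sharp A}\sum_{x\in A}g(x)^2$$
and $0\log0=0$. By (2.1), inequality (1.1) multiplied by $\sharp\Delta$ reads $H_\Delta(f)\le C_\varepsilon\mathcal E_\Delta(f)$.

In this notation, the log-Sobolev inequality for the cube (Gross [7], equivalent to Bonami's hypercontractive inequality [1]) states that, for every nonzero $g:\mathcal S\to\mathbf R$,
$$H_{\mathcal S}(g)\le\mathcal E_{\mathcal S}(g).\tag{3.1}$$

*End of the proof of Theorem 1.1.* We may assume that $f$ is not identically zero. We compare entropies by the standard device of Holley and Stroock [8]. The function $\varphi(u,c)=u\log(u/c)-u+c$ is nonnegative for $u\ge0$ and $c>0$. Let $m$ be the mean of $f^2$ on $\Delta$, and $M$ the mean of $F^2$ on $\mathcal S$. Since $F=f$ on $\Delta$,
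$$H_\Delta(f)=\sum_{x\in\Delta}\varphi\big(f(x)^2,M\big)-(\sharp\Delta)\,\varphi(m,M)\le\sum_{x\in\mathcal S}\varphi\big(F(x)^2,M\big)=H_{\mathcal S}(F).$$
Together with (3.1) and Lemma 2.2, this gives
$$H_\Delta(f)\le H_{\mathcal S}(F)\le\mathcal E_{\mathcal S}(F)\le C_\varepsilon\,\mathcal E_\Delta(f).\qquad\square$$

**Remark 3.1 (dependence on $\varepsilon$).** Let $\varepsilon=1/2+\delta$ with $0<\delta<1/4$, so that $C_\varepsilon=3+1/\delta$. Any constant that can replace $C_\varepsilon$ in (1.1), for all $N$ and all decreasing sets satisfying (A), is at least $(\log2)/(16\delta)$. We make no such claim for knapsack sets alone.

To see this, let $n=\lceil(1-\delta)N\rceil$, let $Q=\{x:x_i=0\text{ for }i>n\}$, and take $\Delta=\Delta_\varepsilon\cup Q$. Put $p=1/2+2\delta$, and consider the probability $\nu(x)=p^{|x|}(1-p)^{n-|x|}$ on $Q$. Let $f=\sqrt\nu$ on $B=Q\setminus\Delta_\varepsilon$, and $f=0$ elsewhere. Since $p(1-\delta)>\varepsilon$, the law of large numbers gives $\nu(|x|\le\varepsilon N+1)\to0$ as $N\to\infty$. In particular $\nu(B)\to1$. Jensen's inequality and the bounds $\sharp\Delta\ge2^{N-1}$, $\sharp B\le2^n$ yield
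$$H_\Delta(f)\ge\nu(B)\log\frac{\sharp\Delta}{\sharp B}\ge\big(\delta\log2+o(1)\big)N .$$

Every edge of $\Delta$ that meets $B$ lies in $Q$. The edges with exactly one end in $B$ contribute at most $n\,\nu(|x|\le\varepsilon N+1)=o(N)$ to $\mathcal E_\Delta(f)$. Those with both ends in $B$ contribute at most
$$\mathcal E_Q(\sqrt\nu)=n\big(\sqrt p-\sqrt{1-p}\big)^2\le n(2p-1)^2\le16\delta^2N .$$
Hence $\liminf_{N\to\infty}H_\Delta(f)/\mathcal E_\Delta(f)\ge(\log2)/(16\delta)$.
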